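# THE FASTEST RATE IN THE GLIVENKO–CANTELLI THEOREM FOR MONOTONE FUNCTIONS, AND NEW BOUNDS IN THE SZABÓ–TARDOS PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** Let $X_1,X_2,\dots$ be independent observations from a law $\mu$ on Euclidean space $E_k$, $k\ge2$, and let $\mu_n$ be the empirical measure of the first $n$. Let $\mathscr M$ consist of the Borel functions $E_k\to[0,1]$ which are monotone in each variable, all $2^k$ choices of direction being allowed. Put

$$(*)\qquad D_n=\sup_{f\in\mathscr M}\Big|\int f\,d\mu_n-\int f\,d\mu\Big|.$$

DeHardt (1971) proved that $D_n\to0$ almost surely exactly when the nonatomic part of $\mu$ charges no strictly monotone graph. This paper asks how fast the convergence can be when $\mu$ has continuous marginals.

Call a finite set *generic* if no two of its points agree in any coordinate. Let $W_k(n)$ be the largest integer such that every generic set of $n$ points in $E_k$ has $W_k(n)$ points on one strictly monotone graph, and put

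$$\alpha_k=\inf_{n\ge2}\frac{\log W_k(n)}{\log n}.$$

The infimum is also a limit. Theorem 3 shows that, among laws with continuous marginals, the supremum of the attainable exponents of convergence in $(*)$ is exactly $1-\alpha_k$.

The determination of $W_k(n)$ is the multidimensional Erdős–Szekeres problem of Szabó and Tardos (2001), who state it for sequences of vectors in $E_{k-1}$. The theorem of Erdős and Szekeres (1935) gives $\alpha_k\ge\frac12$, with equality for $k=2$. Szabó and Tardos proved $\alpha_3\le\frac58$. In general, the method of lattices and lexicographic products, for which the credit is theirs, gives $\alpha_k\le e_k$, where

$$e_k=1-\max_{1\le m\le k}\frac{R(k,m)}{m\,2^{k-1}},\qquad R(k,m)=\sum_{i=0}^{m-1}\binom{k-1}{i}.$$

Thus $e_3=\frac58$ and $e_4=\frac{17}{24}$. I know of no earlier improvement on these upper bounds. On the other side, the preprint arXiv:2612.14684 obtains $W_3(n)/n^{1/2}\to\infty$.

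The main result is that these exponents are not optimal in any dimension above two. Theorems 1 and 2 give

$$\alpha_3<0.6156,\qquad\qquad \alpha_k<e_k\quad\text{for every }k\ge3 .$$

In particular, some law on $E_3$ with uniform marginals has $D_n=O(n^{-0.384})$ almost surely. A law with continuous marginals and a nonzero absolutely continuous part cannot do better than $n^{-1/3}$. The exact value of $\alpha_k$, $k\ge3$, is not determined here.

**1. Lemmas on widths.** Let $\prec$ be a strict partial order on a finite set carrying positive weights. An *antichain* is a subset with no two related elements, and the *width* is the greatest total weight of an antichain. All weights are 1 unless others are specified. The *lexicographic product* of several such sets is their Cartesian product, in which weights are multiplied and two words are compared at the first place where they differ.

LEMMA 1. *The width of a lexicographic product is at most the product of the widths.*

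PROOF. The first letters of the words in an antichain form an antichain. So do the tails of those words having a given first letter. Use induction on the number of factors. ∎

For $\sigma\in\{+1,-1\}^k$ write $x<_\sigma y$ if $\sigma_j(y_j-x_j)>0$ for all $j$. The orders $<_\sigma$ and $<_{-\sigma}$ have the same antichains, and the pair $\pm\sigma$ will be called an *orientation*. There are $J=2^{k-1}$ orientations. A generic set lies on a strictly monotone graph, in DeHardt's sense, exactly when it is an antichain for one of them. Hence $W_k(n)$ is the minimum, over generic sets of $n$ points, of the largest of the $J$ widths.

If $P$ and $Q$ are generic and $\delta>0$ is small, then $\{p+\delta q:p\in P,\ q\in Q\}$ is generic and realizes the lexicographic product for every $\sigma$ at once. Therefore $W_k(nn')\le W_k(n)W_k(n')$. Since $W_k$ is nondecreasing,

$$n^{\alpha_k}\le W_k(n)\le n^{\alpha_k+o(1)}.\tag{1}$$

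LEMMA 2. *Let $P\subset E_k$ have $n\ge2$ points. For each orientation $\sigma$ give $P$ positive weights whose product is 1, and let $w_\sigma$ be the resulting width for $<_\sigma$. Then*

$$\alpha_k\le\frac{\log\prod_\sigma w_\sigma}{J\log n},$$

*the product being over the $J$ orientations.*

PROOF. A small perturbation makes $P$ generic and preserves every relation $x<_\sigma y$, so it increases no width.

In the $nq$-th lexicographic power of $P$, let $P_q$ be the set of words using each point exactly $q$ times. Each such word has weight 1 for every $\sigma$. By Lemma 1 the unweighted $\sigma$-width of $P_q$ is at most $w_\sigma^{nq}$. Also $\log|P_q|\sim nq\log n$ as $q\to\infty$.

Now take the lexicographic product of the $J$ sets obtained from $P_q$ by changing the signs of some of the coordinates $2,\dots,k$. It is generic and has $|P_q|^J$ points. A fixed orientation corresponds, in the $J$ factors, to each orientation of $P_q$ once. Every width of the product is therefore at most $\prod_\sigma w_\sigma^{nq}$. Let $q\to\infty$. ∎

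The passage from weights to words of fixed composition is a standard device; compare Körner (1973).

The constructions rest on the following finite configuration. Consider the integer pairs $(\theta,\rho)$ with

$$0\le\theta-5\rho\le45,\qquad 0\le\theta+4\rho\le45 .$$

They correspond to the pairs in $\{0,\dots,45\}^2$ whose entries are congruent modulo 9, so their number is

$$K=6^2+8\cdot5^2=236 .$$

They satisfy $0\le\theta\le45$ and $|\rho|\le5$. List them by increasing $\theta$, and for equal $\theta$ by decreasing $\rho$. Denote them in this order by $(\theta(\kappa),\rho(\kappa))$, $0\le\kappa<K$.

Let $G=\{0,\dots,K-1\}\times\{0,1\}$. The element $(\kappa,\varepsilon)$ will be said to lie in *row* $\rho(\kappa)$ and *layer* $\varepsilon$. Define two orders on $G$:

- $(\kappa,\varepsilon)\prec_+(\kappa',\varepsilon')$ if $\kappa<\kappa'$ and either $\rho(\kappa)<\rho(\kappa')$, or the rows are equal and $\varepsilon=\varepsilon'=0$.
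- $(\kappa,\varepsilon)\prec_-(\kappa',\varepsilon')$ if $\kappa<\kappa'$ and either $\rho(\kappa)>\rho(\kappa')$, or the rows are equal and $\varepsilon=\varepsilon'=1$.

For $\prec_+$ give weight 2 to the elements of layer 0 and weight $\frac12$ to those of layer 1. For $\prec_-$ interchange these weights.

LEMMA 3. *Both weighted widths of $G$ are at most 25.*

PROOF. Suppose that an antichain involves $c$ values of $\kappa$ and $h$ rows. It has at most one element of weight 2 in each row, and at most one of weight $\frac12$ for each $\kappa$. Its weight is thus at most $(c+4h)/2$.

Run through the $c$ values of $\kappa$ in increasing order. A step within a row increases $\theta$ by at least 1.

For an antichain of $\prec_+$ the row never rises. Hence $\theta-5\rho$ increases by at least 1 at every step, and by at least 5 at a change of row.

For an antichain of $\prec_-$ the row never falls. By the rule for ties, a rise in the row forces a rise in $\theta$. Hence $\theta+4\rho$ increases by at least 1 at every step, and by at least 5 at a change of row.

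In either case $(c-1)+4(h-1)\le45$, so $c+4h\le50$. ∎

Each layer by itself is a sequence of $K$ terms, ordered by ascents and by descents. If the layers were unrelated, the Erdős–Szekeres theorem and Schwarz's inequality would make the product of the two widths at least $4K=944$. Because a chain may change layer when it changes row, the product is at most 625. The ratio

$$\gamma=4K/25^2>1$$

is the source of both improvements.

The next lemma represents the lexicographic power $G^r$ by real numbers. Write its elements as $(\kappa,\varepsilon)$, where $\varepsilon\in\{0,1\}^r$ and $\kappa$ is the integer with base-$K$ digits $\kappa_1,\dots,\kappa_r$, the first being the most significant. Let $b\ge1000$ be an even integer. Put $T_i=b^{3(r-i)}$ and $H_i=b^2T_i$ for $0\le i\le r$, and

$$\varphi(\kappa,\varepsilon)=\sum_{i=1}^r\big\{4H_i\,\rho(\kappa_i)+(-1)^{\varepsilon_i}T_i\,\theta(\kappa_i)\big\},\qquad \psi(\varepsilon)=\sum_{i=1}^r\varepsilon_iH_i .$$

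Throughout, $\Delta$ denotes the value at a primed argument minus the value at the unprimed one.

LEMMA 4. *Let $(\kappa,\varepsilon)$ and $(\kappa',\varepsilon')$ belong to $G^r$.*

(a) *Always $|\Delta\varphi|\le100T_0/b$ and $|\Delta\psi|\le2T_0/b$.*

(b) *If $(\kappa,\varepsilon)\prec_\pm(\kappa',\varepsilon')$, then $\kappa<\kappa'$ and $\pm\Delta\varphi>|\Delta\psi|+\frac12$.*

(c) *Suppose that $\varepsilon,\varepsilon'$ first differ at place $i$, and that $\kappa_j=\kappa'_j$ for $j\le i$. Then $|\Delta\varphi|\le100T_i$ and $(\varepsilon_i'-\varepsilon_i)\Delta\psi\ge H_i/2$.*

PROOF. The $j$-th term of $\varphi$ is at most $21H_j$ in absolute value, and $\sum_{j>i}H_j\le2T_i/b$. The places after $i$ therefore contribute at most $100T_i/b$ to $|\Delta\varphi|$ and at most $2T_i/b$ to $|\Delta\psi|$. For $i=0$ this is (a). Both contributions are at most $T_i/10$.

For (b), let $i$ be the first place at which the two words differ. Then $\kappa_i<\kappa_i'$, so $\kappa<\kappa'$. If the rows at place $i$ differ, then

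$$\pm\Delta\varphi\ge4H_i-91T_i,\qquad|\Delta\psi|\le H_i+T_i/10 .$$

If the rows agree, so do the layers, and

$$\pm\Delta\varphi\ge9T_i/10,\qquad|\Delta\psi|\le T_i/10 .$$

Since $T_i\ge1$, (b) follows in both cases.

In (c) the places before $i$ contribute nothing. Place $i$ changes $\varphi$ by at most $90T_i$ and changes $\psi$ by $(\varepsilon'_i-\varepsilon_i)H_i$. Adding the later places gives the result. ∎

**2. Upper bounds for $\alpha_k$.** In three dimensions the orders $\prec_\pm$ account for two of the four orientations. The other two are handled by placing many copies of $G^r$ side by side.

THEOREM 1.
$$\alpha_3\le\frac12+\frac{\log(25/2)}{4\log236}<0.6156 .$$
*Hence for all large $n$ there is a generic set of $n$ points in $E_3$ with at most $n^{0.6156}$ points on any strictly monotone graph.*

PROOF. Take $b=1000$ and $N=K^r$, which is a multiple of $2^r$. Write each integer $S$ with $0\le S<N$ as

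$$S=2^rq+\sum_{i=1}^r2^{r-i}\varepsilon_i,\qquad 0\le q<N/2^r,$$

and put $y(S)=qT_0+\psi(\varepsilon)$. This is a strictly increasing function of $S$. Let $P$ consist of the $N^2$ distinct points

$$\big(\kappa,\ \ y(S)+\varphi(\kappa,\varepsilon),\ \ y(S)-\varphi(\kappa,\varepsilon)\big),\qquad 0\le\kappa,S<N .$$

*The orientations $(+,+,-)$ and $(+,-,+)$.* Give each point the weight of $(\kappa,\varepsilon)$ in $G^r$, for $\prec_+$ and $\prec_-$ respectively. The product of the weights is 1, since all $\varepsilon$ occur equally often.

For two points with the same $q$ we have $\Delta y=\Delta\psi$. By Lemma 4(b), the relation $\prec_+$ then implies $<_{(+,+,-)}$, and $\prec_-$ implies $<_{(+,-,+)}$. Lemmas 1 and 3, applied for each $q$, bound both widths by $N(25/2)^r$.

*The orientations $(+,+,+)$ and $(+,-,-)$.* Use unit weights, and put

$$F(\kappa)=\sum_{i=1}^r2^{r-i+1}\lfloor\kappa/K^{r-i}\rfloor .$$

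Then $0\le F\le 2N/(1-2/K)<3N$. Suppose that $\kappa<\kappa'$ and $S-F(\kappa)=S'-F(\kappa')$. If the digits of $\kappa,\kappa'$ first differ at place $i$, then

$$S'-S=F(\kappa')-F(\kappa)\ge2^{r-i+1}.$$

There are consequently two possibilities. Either $q<q'$, or else $q=q'$ and $\varepsilon,\varepsilon'$ first differ at a place $l<i$, with $\varepsilon_l<\varepsilon'_l$. Lemma 4(a) in the first case, and Lemma 4(c) in the second, give $\Delta y>|\Delta\varphi|$. All three coordinates therefore increase.

Thus the level sets of $S-F(\kappa)$ are chains for $(+,+,+)$, and there are at most $4N$ of them. On a level set of $S+F(\kappa)$ the same argument gives $-\Delta y>|\Delta\varphi|$, so these sets are chains for $(+,-,-)$. Both widths are at most $4N$.

Lemma 2 now gives

$$\alpha_3\le\frac{\log\{16N^4(25/2)^{2r}\}}{8\log N}.$$

Let $r\to\infty$. The last assertion follows from (1). ∎

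In higher dimensions we perturb a lattice lying in a subspace which has exactly one degeneracy. We use the following formula of Winder (1966); see also Zaslavsky (1975). If $\ell_1,\dots,\ell_k$ are nonzero linear forms on $E_m$, then the number of sign vectors $(\operatorname{sgn}\ell_j(z))_{j\le k}$ having no zero entry is

$$\sum_{I\subset\{1,\dots,k\}}(-1)^{|I|-\operatorname{rank}\{\ell_j:\,j\in I\}}.\tag{2}$$

Fix $2\le m\le k-1$ and write $R=R(k,m)$. Denote the points of $E_m$ by $z=(s,t)$, with $s=(s_1,\dots,s_{m-1})$. Consider the forms

$$\ell_j=s_j\quad(j<m),\qquad \ell_m=-(s_1+\dots+s_{m-1}),\qquad \ell_j=t+a_j\cdot s\quad(m<j\le k).$$

Call an orientation $\sigma$ *regular* if some integer vector $v_\sigma$ satisfies $\sigma_j\ell_j(v_\sigma)\ge1$ for all $j$.

LEMMA 5. *The $a_j$ can be chosen as integer vectors so that exactly $R-1$ orientations are regular.*

PROOF. Any $m-1$ of $\ell_1,\dots,\ell_m$ are independent. Hence the determinant of any $m$ of the $k$ forms, other than $\ell_1,\dots,\ell_m$, is a nonzero polynomial in the entries of the $a_j$. Choose integer entries at which none of these polynomials vanishes.

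Every $I$ then has rank $\min(|I|,m)$, except for $\{1,\dots,m\}$, which has rank $m-1$. Without this exception (2) would equal

$$\sum_{i<m}\binom ki+\sum_{i\ge m}(-1)^{i-m}\binom ki=\sum_{i<m}\binom ki+\binom{k-1}{m-1}=2R .$$

The exception changes one term from $1$ to $-1$, leaving $2R-2$ sign vectors. They occur in opposite pairs. Each is taken on an open cone, and so at an integer point. ∎

THEOREM 2. *For every $k\ge3$, $\alpha_k<e_k$.*

PROOF. For $k\ge3$ the ratio $R(k,m)/m$ is larger at $m=2$ than at $m=1$, and larger at $m=k-1$ than at $m=k$. It therefore suffices to prove

$$\alpha_k<1-R/(mJ)\qquad\text{for }2\le m\le k-1 .$$

Take the forms of Lemma 5. Let $A\ge1$ be an integer bounding the absolute values of all entries of the $a_j$ and the $v_\sigma$. Fix an even $b\ge1000A$ so large that

$$\gamma(1-2/b)^J>1.\tag{3}$$

For $r\ge1$ put $M=T_0=b^{3r}$ and $N=2MK^r$.

*The set.* Call $s_1$ *admissible* if, for $i=1,\dots,r$, its base-$b$ digit with place value $bT_i$ is neither $0$ nor $b-1$. Let $\varepsilon_i$ be the parity of its digit with place value $H_i$. An admissible number is at distance at least $bT_i$ from every multiple of $H_i$. Hence, for admissible $s_1,s_1'$,

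$$\varepsilon_i\ne\varepsilon_i'\quad\text{implies}\quad|\Delta s_1|\ge bT_i.\tag{4}$$

Let $Z$ be the set of $(s,t)\in\{0,\dots,N-1\}^m$ for which $s_1$ is admissible and

$$t=2M\kappa+u,\qquad 0\le\kappa<K^r,\quad 0\le u<M .$$

It has $n=\frac12N^m(1-2/b)^r$ elements. On $Z$ put

$$\Phi=\varphi(\kappa,\varepsilon)+\frac{u}{2M},\qquad x=(\ell_1+\Phi,\dots,\ell_m+\Phi,\ \ell_{m+1},\dots,\ell_k).$$

The sum of the first $m$ coordinates is $m\Phi$, so $x$ determines $\Phi$, then $s$, then $t$. The image $P$ of $Z$ therefore has $n$ points.

*Regular orientations.* Use unit weights. Let $z$ and $z'=z+hv_\sigma$ belong to $Z$, where $h$ is a positive integer. We claim that $|\Delta\varphi|\le h/10$.

If $\kappa\ne\kappa'$, then $Ah\ge|\Delta t|>M$, and Lemma 4(a) gives $|\Delta\varphi|\le100Ah/b\le h/10$. If $\kappa=\kappa'$ and $\varepsilon,\varepsilon'$ first differ at place $i$, then $Ah\ge bT_i$ by (4), and Lemma 4(c) gives the same bound. In the remaining case $\Delta\varphi=0$. This proves the claim.

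It follows that $|\Delta\Phi|<h/10+\frac12<h$, while $\sigma_j\Delta\ell_j\ge h$ for every $j$. So $x(z)<_\sigma x(z')$, and each progression with difference $v_\sigma$ yields a chain. At most $mAN^{m-1}$ such progressions meet $\{0,\dots,N-1\}^m$, as is seen by counting their first points in this cube. Hence

$$w_\sigma\le mAN^{m-1}.\tag{5}$$

*Two further orientations.* Let $\sigma^\pm$ have its first $m$ entries equal to $\pm1$ and the others equal to $+1$. These are different orientations because $m<k$. Neither is regular, because $\ell_1+\dots+\ell_m=0$. For $\sigma^\pm$ use the weights of $(\kappa,\varepsilon)$ belonging to $\prec_\pm$. All $\varepsilon$ occur equally often in $Z$, so the product of the weights is 1.

Divide $Z$ into classes according to the values of $s_1-\psi(\varepsilon),s_2,\dots,s_{m-1}$. The first of these numbers lies in $[0,N)$ and has even digits at $r$ prescribed places. There are thus at most $N^{m-1}/2^r$ classes. Within a class a point is determined by $(\kappa,\varepsilon,u)$, and $\Delta s=(\Delta\psi,0,\dots,0)$.

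Suppose that two points of one class satisfy $(\kappa,\varepsilon)\prec_\pm(\kappa',\varepsilon')$. By Lemma 4(b),

$$\pm\Delta\Phi>|\Delta\psi|\ge|\Delta\ell_j|\qquad(j\le m).$$

Since $\kappa<\kappa'$, Lemma 4(a) gives

$$\Delta\ell_j>M-A|\Delta\psi|>0\qquad(j>m).$$

Hence $x<_{\sigma^\pm}x'$. Moreover, the $M$ points of a class with a given $(\kappa,\varepsilon)$ form a chain for $\sigma^+$. Lemmas 1 and 3 now give

$$w_{\sigma^+}\le N^{m-1}(25/2)^r,\qquad w_{\sigma^-}\le MN^{m-1}(25/2)^r .$$

As $M\le N/K^r$,

$$w_{\sigma^+}w_{\sigma^-}\le N^{2m-1}\gamma^{-r}.\tag{6}$$

*Conclusion.* For the other $J-R-1$ orientations use unit weights and the bound $N^m$. Together with (5) and (6) this yields

$$\prod_\sigma w_\sigma\le(mA)^{R-1}N^{mJ-R}\gamma^{-r}\le C\,n^{J-R/m}\{\gamma(1-2/b)^J\}^{-r},$$

where $C$ does not depend on $r$. By (3) the right side is less than $n^{J-R/m}$ for some $r$. Lemma 2, applied to the corresponding set $P$, completes the proof. ∎

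The gain obtained for $k\ge4$ is small, and no attempt has been made to optimize it.

The idea that chains which bend can outperform straight ones has precedents in the study of Lipschitz graphs. Alberti, Csörnyei and Preiss answered a related question of Matoušek in the negative; see Matoušek (2003). The failure of the Loomis–Whitney inequality for Lipschitz curves is attributed to Csörnyei and Jones. Gowers and Long (2021) beat a natural product construction in a different problem of Erdős–Szekeres type. None of these results is used above.

**3. Rates of convergence in $(*)$.** Each almost sure assertion below holds on a Borel event of probability one, so the measurability of $D_n$ is not needed. A *lower set* for $\sigma$ is a set which contains, with each point $y$, every $x$ such that $\sigma_jx_j\le\sigma_jy_j$ for all $j$.

THEOREM 3. *Let $k\ge2$.*

(a) *If $\mu$ has continuous marginals, then almost surely $D_n\ge\frac12n^{-(1-\alpha_k)}$ for every $n$.*

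(b) *If in addition $\mu$ has a nonzero absolutely continuous part, then $\liminf n^{1/k}D_n>0$ almost surely.*

(c) *For each $\beta<1-\alpha_k$ there is a law on $[0,1]^k$ with uniform marginals for which $D_n=O(n^{-\beta})$ almost surely.*

PROOF. (a) The sample is almost surely generic. Let $B$ be an antichain in it for some $\sigma$, and let $L$ be the smallest lower set containing $B$. The points of $B$ are maximal in $L$, so $L\setminus B$ is also a lower set. The indicators of both sets belong to $\mathscr M$. The two sets have equal $\mu$-measure, and their $\mu_n$-measures differ by $|B|/n$. Hence

$$D_n\ge|B|/(2n).\tag{7}$$

Now use (1).

(b) After a change of origin and scale, $\mu$ dominates a positive multiple of Lebesgue measure on a subset of the unit cube of positive volume. Divide the cube into $q^k$ equal cells, where $q=\lceil n^{1/k}\rceil$. A fixed positive proportion of the cells have mass at least $c_1/n$, with $c_1>0$ independent of $n$. The expected number of occupied cells is therefore at least $2c_2n$ for some $c_2>0$.

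Changing one observation changes this number by at most 1. By the bounded differences inequality and the Borel–Cantelli lemma, almost surely at least $c_2n$ cells are occupied for all large $n$. At least $c_2n/(kq)$ of these have the same sum of indices. One observation from each of them gives an antichain for $(+,\dots,+)$, and (7) applies.

(c) Choose $a$ with $\alpha_k<a<1-\beta$; then $a>\frac12$. There is a generic set $P$ of $N\ge2$ points whose widths are all at most $w=N^a$. Replace the coordinates of its points by their ranks $0,\dots,N-1$. Let $\mu$ be the law of

$$\sum_{i\ge1}N^{-i}\xi_i,$$

where the $\xi_i$ are independent and uniform on $P$. Its marginals are uniform.

To a word $(p_1,\dots,p_i)$ attach the open cube $\sum_{j\le i}N^{-j}p_j+(0,N^{-i})^k$, of *level* $i$ and mass $N^{-i}$. Almost surely every observation lies in such a cube at every level.

Define $I$ by $N^I\le n<N^{I+1}$. There are at most $2n$ cubes of level at most $I$, and each has expected count at least 1. Bernstein's inequality and the Borel–Cantelli lemma show that almost surely, for all large $n$, every cube $Q$ of level $i\le I$ satisfies

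$$|\mu_n(Q)-\mu(Q)|\le10\,(nN^i)^{-1/2}\log n.\tag{8}$$

Let $L$ be a Borel lower set for some $\sigma$. Call a cube *split* if it meets both $L$ and its complement. If two words of the same length are lexicographically related by $<_\sigma$, then one cube lies entirely below the other, and they cannot both be split. By Lemma 1 at most $w^i$ cubes of level $i$ are split.

If the cube of level 0 is not split, then $\mu_n(L)=\mu(L)$. Otherwise $L$ is, up to a set null for both measures, the disjoint union of the following pieces:

- for each $1\le i\le I$, at most $Nw^{i-1}$ whole cubes of level $i$, namely those contained in $L$ whose parents are split;
- the intersections of $L$ with at most $w^I$ split cubes of level $I$.

For a piece of the second kind,

$$|\mu_n(L\cap Q)-\mu(L\cap Q)|\le\mu(Q)+|\mu_n(Q)-\mu(Q)| .$$

By (8), uniformly in $L$ and $\sigma$,

$$|\mu_n(L)-\mu(L)|\le\Big(\frac wN\Big)^I+\frac{20N\log n}{n^{1/2}}\sum_{i=1}^I\Big(\frac{w}{N^{1/2}}\Big)^i=O(n^{a-1}\log^2n).$$

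Every $f\in\mathscr M$ is the integral over $0<t<1$ of the indicators of the sets $\{f>t\}$, which are lower sets for a suitable $\sigma$. The same bound therefore holds for $D_n$, and $a-1<-\beta$. ∎

The approximation from inside and outside in (c) is a quantitative form of the bracketing argument of Blum (1955) and DeHardt (1971). The argument for (b) is classical for the uniform law; see Dudley (1999).

COROLLARY. *For every $k\ge3$ there are $\beta>1-e_k>1/k$ and a law on $[0,1]^k$ with uniform marginals such that $D_n=O(n^{-\beta})$ almost surely. Every such law is singular. For $k=3$ one may take $\beta=0.384$.*

PROOF. The choice $m=k-1$ gives $1-e_k\ge(1-2^{1-k})/(k-1)>1/k$. Existence follows from Theorems 1, 2 and 3(c), and singularity from Theorem 3(b). ∎

## REFERENCES

BLUM, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* **26** 527–529.

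CSÖRNYEI, M. and JONES, P. Product formulas for measures and applications to analysis and geometry. Lecture slides.

DEHARDT, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* **42** 2050–2055.

DUDLEY, R. M. (1999). *Uniform Central Limit Theorems.* Cambridge Univ. Press.

ERDŐS, P. and SZEKERES, G. (1935). A combinatorial problem in geometry. *Compositio Math.* **2** 463–470.

GOWERS, W. T. and LONG, J. (2021). The length of an $s$-increasing sequence of $r$-tuples. *Combin. Probab. Comput.* **30** 686–721.

KÖRNER, J. (1973). Coding of an information source having ambiguous alphabet and the entropy of graphs. *Trans. Sixth Prague Conf. Information Theory* 411–425.

MATOUŠEK, J. (2003). A lower bound on the size of Lipschitz subsets in dimension 3. *Combin. Probab. Comput.* **12** 427–430.

SZABÓ, T. and TARDOS, G. (2001). A multidimensional generalization of the Erdős–Szekeres lemma on monotone subsequences. *Combin. Probab. Comput.* **10** 557–565.

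*The Szabó–Tardos problem on 2-dimensional Erdős–Szekeres theorem* (2026). Preprint, arXiv:2612.14684.

WINDER, R. O. (1966). Partitions of $N$-space by hyperplanes. *SIAM J. Appl. Math.* **14** 811–818.

ZASLAVSKY, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* No. 154.
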